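\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bo}{\boldsymbol\omega}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\bd}{\mathbf d}
\newcommand{\bl}{\mathbf l}
\newcommand{\D}{\mathbf D}
\newcommand{\M}{\mathbf M}
\newcommand{\I}{\mathbf I}
\newcommand{\T}{\mathbf T}
\newcommand{\B}{\mathbf B}
\newcommand{\cT}{\mathcal T}
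\newcommand{\cK}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}

\title{Estimation of sub-Gaussian stable random vectors in arbitrary dimension:
optimal rates and limiting distributions.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sub-Gaussian stable law has a stability index $\alpha$ and a dispersion matrix $\bS$. We estimate them from $n$ observations when the dimension $p$, the location and $\bS$ are unrestricted and $\alpha$ may approach or equal $2$. We find the minimax rate for $\alpha$ over this whole range. Near $\alpha=2$ it improves with the rank of $\bS$ until the rank reaches $n$, and then stays fixed; at $\alpha=2$ it goes from $n^{-1}\log n$ to $n^{-3/2}\sqrt{\log n}$. One estimator attains the rate everywhere. If $p=o(n)$ or $\sqrt n(2-\alpha)\to\infty$, we also find its limiting distribution. Above a sharp threshold for $2-\alpha$, the estimates of $\alpha$ and of the entries of $\bS$ are jointly normal and efficient. At the threshold, the estimate of $\alpha$ has a Poisson limit.
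\end{abstract}

\section{Introduction}
A random vector $\x$ has the sub-Gaussian stable law $S_p(\bmu,\bS,\alpha)$ if
\begin{equation}\label{eq:cf}
\E e^{i\mathbf t^\top\x}=\exp\Big\{i\mathbf t^\top\bmu-\big(\tfrac12\mathbf t^\top\bS\mathbf t\big)^{\alpha/2}\Big\},\qquad \mathbf t\in\mathbb R^p,
\end{equation}
with $\bS$ positive semi-definite and $0<\alpha\le2$. Equivalently \cite{ST}, $\x=\bmu+\sqrt A\,\mathbf g$, where $\mathbf g\sim N(0,\bS)$ is independent of $A>0$ and $\E e^{-tA}=e^{-t^{\alpha/2}}$. The law is used for joint returns of financial assets \cite{Kring,Nolan}. There the dimension can be large and $\alpha$ is often not far from $2$.

Bodnar, Otryakhin and Thorsen \cite{BOT}, building on \cite{Press,Kring}, estimate $(\alpha,\bS)$ from finitely many values of the empirical characteristic function. Their main result (Theorem 3.2) is joint asymptotic normality for fixed $p$, fixed $\bS$ and fixed $\alpha<2$. Likelihood methods in fixed dimension appear in \cite{Nolan,Omel}. In high dimension, \cite{BTT} estimates a sparse dispersion matrix from the empirical characteristic function when the generator is known. The sharpest results on $\alpha$ that we know are univariate. DuMouchel proved that maximum likelihood is efficient for $\alpha<2$ \cite{DM73} and non-regular at $\alpha=2$ \cite{DM83}. Nagaev and Shkol'nik \cite{NS} and Matsui \cite{Matsui} found how the Fisher information diverges as $\alpha\uparrow2$.

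We strengthen the theorem of \cite{BOT} in three ways, using a different estimator. The dimension is arbitrary, and no sparsity or eigenvalue condition is placed on $\bS$. The limiting covariance is the smallest possible. The index may tend to $2$, down to the exact threshold at which normality fails. For fixed parameters, efficiency is what classical likelihood theory leads one to expect. The main new content is the role of the dimension: how it changes the information about $\alpha$ (Proposition \ref{prop:info}), and how much of this information can be used when $\bS$ is unknown (Theorems \ref{thm:rate} and \ref{thm:main}).

Several ingredients are borrowed. Fitting $\alpha$ to the radii is discussed by Nolan \cite{Nolan}. We whiten with Tyler's estimator \cite{Tyler}, applied to differences as in \cite{Dum}, and use the error bound of Lau and Ramachandran \cite{LR}. The correction of the degrees of freedom is Satterthwaite's \cite{Sat}, Laguerre expansions of quadratic forms are classical \cite{KJB}, and one-step estimators of shape are studied in \cite{HOP}.

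\section{Estimation based on the log-radii}
Let $\x_1,\dots,\x_n$ be independent with law \eqref{eq:cf}, and put
\[
\theta=2/\alpha-1,\qquad r=\operatorname{rank}\bS .
\]
The Gaussian case is $\theta=0$. All of $p,\bmu,\bS,\alpha$ may depend on $n$ in any way, so the results below are uniform in these parameters.

\begin{assum}\label{as:1}
$\bS\ne0$ and $\alpha_0\le\alpha\le2$ for a constant $\alpha_0>0$.
\end{assum}

For real $\nu\ge1$ let $G=\log(\chi^2_\nu/\nu)$ be independent of $A$. Let $f_{\theta,\nu}$ be the density of $\log A+G$, and put
\begin{equation}\label{eq:b}
b_{\theta,\nu}(w)=\E[e^G\mid \log A+G=w]=1-\frac2\nu\frac{f'_{\theta,\nu}(w)}{f_{\theta,\nu}(w)} .
\end{equation}
If $\bmu=0$ and $\bS=e^\tau\I_p$, then $\log(|\x|^2/p)$ has density $f_{\theta,p}(\cdot-\tau)$ and is sufficient for $(\theta,\tau)$.

\begin{definition}
The \emph{radial fit} to $W_1,\dots,W_N$ with $\nu$ degrees of freedom maximizes $\prod_i f_{\theta,\nu}(W_i-\tau)$ over those $(\theta,\tau)\in[0,\infty)\times\mathbb R$ whose distribution function is uniformly within $N^{-1/4}$ of the empirical one. This set is compact for $N>16$. If it is empty, the fit is $(0,0)$.
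\end{definition}

Let $\varepsilon_0$ be a small absolute constant, $(\log n)^{-1/2}\le\varepsilon\le\varepsilon_0$ and $m=\lfloor\varepsilon n\rfloor$. Split the sample into blocks $B_1,B_2,B_3$ of size $2m$ and a block $B_4$ of size $N=n-6m$.

\begin{enumerate}
\item Scan the coordinates in order. Keep a coordinate if, on the sample, it is not an affine function of those already kept, and keep at most $\lfloor\varepsilon^3n\rfloor$. Almost surely the resulting set $\cK$ is non-random, the submatrix $\bS_\cK$ is invertible, and $q:=|\cK|=\min(r,\lfloor\varepsilon^3n\rfloor)$.

\item Let $\mathbf v_1,\dots,\mathbf v_m$ be the differences of disjoint pairs of the $\x_{i,\cK}$, $i\in B_1$. Let $\T$ be Tyler's estimator, the solution of $\T=\frac qm\sum_j\mathbf v_j\mathbf v_j^\top/(\mathbf v_j^\top\T^{-1}\mathbf v_j)$ with $\tr\T=q$. Let $\y_i$ be $\T^{-1/2}\x_{i,\cK}$ minus the coordinatewise median of these vectors over $B_2$. Put $W_i=\log(|\y_i|^2/q)$.

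\item If $q\le\log n$, put $\hat\nu=q$. Otherwise let $\mathbf s_1,\dots,\mathbf s_m$ be the differences of disjoint pairs of the $\y_i$, $i\in B_2$, scaled to unit length, and let $1/\hat\nu$ be the average of $(\mathbf s_j^\top\mathbf s_k)^2$ over $j<k$. Let $(\hat\theta,\hat\tau)$ be the radial fit to $(W_i)_{i\in B_4}$ with $\hat\nu$ degrees of freedom, and $\hat\alpha=2/(1+\hat\theta)$.

\item If $q>\log n$, let $\tilde\bmu$ be the coordinatewise median of the $\x_i$ over $B_2$ and put
\begin{equation}\label{eq:Slarge}
\hat\bS=\frac{e^{\hat\tau}}N\sum_{i\in B_4}e^{-W_i}(\x_i-\tilde\bmu)(\x_i-\tilde\bmu)^\top .
\end{equation}
If $q\le\log n$, then $q=r$ and $\x=\mathbf R\x_\cK+\text{const}$, with a matrix $\mathbf R$ that the sample determines exactly. Let $(\tilde\theta,\tilde\tau)$ be the radial fit on $B_3$, and let $\tilde b=\min\{b_{\tilde\theta,q}(\cdot-\tilde\tau),\log n\}$. With $1/\tilde a=\frac q{q+2}\int\tilde b(w+\tilde\tau)b_{\tilde\theta,q}(w)f_{\tilde\theta,q}(w)\,dw$, put
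\begin{equation}\label{eq:Ssmall}
\hat\bS=e^{\hat\tau}\mathbf R\T^{1/2}(\I+\hat\D)\T^{1/2}\mathbf R^\top,\qquad
\hat\D=\frac{\tilde a}N\sum_{i\in B_4}\tilde b(W_i)\Big(q\frac{\y_i\y_i^\top}{|\y_i|^2}-\I\Big).
\end{equation}
\end{enumerate}

We choose $\varepsilon$ from the data. Set aside $\lfloor n/\log n\rfloor$ observations and apply Steps 1--3 to them with $\varepsilon=\varepsilon_0$, which gives $\check\theta$. The number of remaining observations is asymptotic to $n$, and we still call it $n$. Let $\check r$ be the dimension of their affine hull. The final estimator applies Steps 1--4 to them with
\begin{equation}\label{eq:eps}
\varepsilon=\min\big\{\varepsilon_0,\max\{(\log n)^{-1/2},\check\kappa^{1/4}\}\big\},\qquad
\check\kappa=\min\{\check r/n,\,1/(1+n\check\theta^2)\}.
\end{equation}

To state the rate, let $u_\nu(\ell)$ be the positive root of $\frac\nu2\{u-\log(1+u)\}=\ell$. Thus $u_\nu(\ell)\asymp\sqrt{\ell/\nu}+\ell/\nu$. Put
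\[
\ell_\nu(\theta)=\log\Big(e+\frac1{\theta\sqrt\nu}\Big),\qquad
\bar v_\nu(\theta)=\theta^2+\theta\,u_\nu(\ell_\nu(\theta)),\qquad
\theta^*_{n,\nu}=\frac{u_\nu(\log n)}n ,
\]
and $\rho_{n,\nu}(\theta)=\{\bar v_\nu(\theta\vee\theta^*_{n,\nu})/n\}^{1/2}$. With $\ell=\ell_\nu(\theta)$, this means
\begin{equation}\label{eq:phases}
\rho_{n,\nu}(\theta)\asymp
\begin{cases}
\theta/\sqrt n,&\theta\ge\nu^{-1/2},\\[2pt]
\sqrt{\theta/n}\,\big\{(\ell/\nu)^{1/4}+(\ell/\nu)^{1/2}\big\},&\theta^*_{n,\nu}\le\theta\le\nu^{-1/2},\\[2pt]
n^{-1}\big\{\sqrt{(\log n)/\nu}+(\log n)/\nu\big\},&\theta\le\theta^*_{n,\nu}.
\end{cases}
\end{equation}

\begin{thm}[Minimax rate]\label{thm:rate}
Let Assumption \ref{as:1} hold and put $\rho=\rho_{n,r\wedge n}(\theta)$.
\begin{enumerate}[(a)]
\item $\hat\theta-\theta=O_P(\rho)$, and hence $\hat\alpha-\alpha=O_P(\rho)$.
\item There are $c_0,n_0>0$, depending only on $\alpha_0$, with the following property. For all $n\ge n_0$, $p\ge r$ and $\theta$, and for every estimator $\theta^\dagger$, there are $\theta'\in\{\theta,\theta+c_0\rho\}$ and $\bS$ of rank $r$ under which $\PP(|\theta^\dagger-\theta'|\ge c_0\rho/2)\ge1/3$.
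\end{enumerate}
\end{thm}

\section{The limiting distribution and efficiency}
For $\theta>0$ let $\mathbf J_\nu(\theta)$ be the Fisher information matrix of $f_{\theta,\nu}(\cdot-\tau)$ for $(\theta,\tau)$. Put
\[
v_\nu(\theta)=[\mathbf J_\nu(\theta)^{-1}]_{11},\qquad
a_\nu(\theta)=\frac{\nu(\nu+2)}{\nu^2+4[\mathbf J_\nu(\theta)]_{22}}=\frac{\nu+2}{\nu\,\E b_{\theta,\nu}^2}.
\]
By \eqref{eq:b} and Jensen's inequality, $1\le a_\nu\le1+2/\nu$.

\begin{prop}\label{prop:info}
Uniformly in $\nu\ge1$ and bounded $\theta>0$ we have $v_\nu(\theta)\asymp\bar v_\nu(\theta)$. If $\theta\sqrt\nu\to0$, then $v_\nu(\theta)\sim\theta\,u_\nu(\ell_\nu(\theta))$.
\end{prop}

For $\nu=1$ this recovers the formula of \cite{NS}. In general $\theta u_\nu(\ell)$ is asymptotic to $2\theta\ell/\nu$ if $\nu\ll\ell$, and to $2\theta\sqrt{\ell/\nu}$ if $\nu\gg\ell$.

\begin{assum}\label{as:2}
$\kappa:=\min\{r/n,\,1/(1+n\theta^2)\}\to0$.
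\end{assum}

This holds for every $\alpha$ if $p=o(n)$. It holds for every $p$ if $\sqrt n(2-\alpha)\to\infty$, in particular if $\alpha<2$ is fixed.

Let $(\zeta_1,\zeta_2)\sim N(0,\mathbf J_r(\theta)^{-1})$. Let $\mathbf Z$ be an independent centred symmetric Gaussian matrix with
\[
\operatorname{Cov}(Z_{jk},Z_{j'k'})=a_r(\theta)\Big(\Sigma_{jj'}\Sigma_{kk'}+\Sigma_{jk'}\Sigma_{kj'}-\frac2r\Sigma_{jk}\Sigma_{j'k'}\Big).
\]
Let $\mathcal P$ be a set of index pairs $(j,k)$ with $\Sigma_{jj}\Sigma_{kk}>0$. Its size is fixed, but the pairs may change with $n$. For fixed $p$ it may contain all such pairs.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold.
\begin{enumerate}[(a)]
\item If $\theta/\theta^*_{n,r}\to\infty$, then the bounded Lipschitz distance between the laws of
\begin{equation}\label{eq:main}
\sqrt n\left(\frac{\hat\alpha-\alpha}{\frac12\alpha^2\sqrt{v_r(\theta)}},\ \Big(\frac{\hat\Sigma_{jk}-\Sigma_{jk}}{\sqrt{\Sigma_{jj}\Sigma_{kk}}}\Big)_{\mathcal P}\right)
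\quad\text{and}\quad
\boldsymbol\Xi=\left(\frac{-\zeta_1}{\sqrt{v_r(\theta)}},\ \Big(\frac{\zeta_2\Sigma_{jk}+Z_{jk}}{\sqrt{\Sigma_{jj}\Sigma_{kk}}}\Big)_{\mathcal P}\right)
\end{equation}
tends to zero.
\item The law in (a) is optimal. Let $L$ be a bounded continuous bowl-shaped loss and $K_n\to\infty$. For any estimator, let $\mathfrak R_n$ be the supremum of the expected loss of its errors, scaled as in \eqref{eq:main}, over the laws \eqref{eq:cf} within Hellinger distance $K_n/\sqrt n$ of $S_p(\bmu,\bS,\alpha)$. Under the condition of (a), $\liminf\{\mathfrak R_n-\E L(\boldsymbol\Xi)\}\ge0$.
\item If $\theta/\theta^*_{n,r}\to x_0\in[0,\infty)$, then $(2-\hat\alpha)/(2\theta^*_{n,r})\stackrel d\to\mathrm{Poisson}(x_0)$.
\end{enumerate}
\end{thm}

Section \ref{sec:proofs} contains the proofs of Proposition \ref{prop:info} and of both theorems.

\begin{rem}
Part (c) shows that the condition in (a) is sharp. Assumption \ref{as:2} cannot be dropped. For $r=n^2$ and $\theta=1/n$ we have $\sqrt{v_r/n}\asymp n^{-3/2}$, while the minimax rate is $n^{-5/4}(\log n)^{1/4}$. When Assumption \ref{as:2} fails we obtain the optimal rate, but we do not determine the optimal constant.
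\end{rem}

\section{Comparison with the method of moments}
The comparison is analytic, and it is made in the setting of \cite{BOT}.

\begin{cor}
Fix $p$, a non-singular $\bS$ and the frequencies $0<s_1\ne s_2$ of \cite{BOT}. For each $\alpha<2$, the limiting covariance matrix of the moment estimator of $(\alpha,\bS)$ is at least that of $(\hat\alpha,\hat\bS)$ in the Loewner order. As $\alpha\uparrow2$, the limiting variance of the moment estimator of $\alpha$ stays bounded away from zero, while that of $\hat\alpha$ is asymptotic to
\[
\frac4p\,(2-\alpha)\log\frac1{2-\alpha}.
\]
\end{cor}

\begin{proof}
The moment estimator is a smooth function of averages of bounded statistics, and this function maps their expectations to the true parameter. So the estimator is regular. The first claim follows from the convolution theorem \cite[Theorem 8.8]{vdV} and the local asymptotic normality shown in the proof of Theorem \ref{thm:main}(b). Up to a constant, the influence function for $\alpha$ is a linear combination of the functions $\cos(s_j(x_k-\mu_k))$. Its coefficients are continuous and non-zero up to $\alpha=2$, so its variance has a positive limit. The last claim follows from Proposition \ref{prop:info}.
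\end{proof}

\section{Proofs}\label{sec:proofs}
Unless stated otherwise, constants $c,C>0$ depend only on an upper bound for $\theta$. We write $h(f,g)=\|\sqrt f-\sqrt g\|_2$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. We pass to subsequences whenever convenient.

\subsection{The radial family}
Fix $\theta$ and $\nu$, and put
\[
\sigma=\nu^{-1/2},\qquad s=\theta+\sigma,\qquad\lambda=\theta/s,\qquad \Lambda(\vartheta)=\int_0^\vartheta\log(y+\sigma)\,dy .
\]
Replace $\tau$ by $\beta=\tau+\Lambda(\vartheta)$, that is, let $\bar f_{\vartheta,\beta}=f_{\vartheta,\nu}(\cdot-\beta+\Lambda(\vartheta))$. Then rescale:
\[
F_\eta(w)=s\bar f_{\theta+s\eta_1,\,s\eta_2}(sw),\qquad \eta\in U=\{|\eta|_\infty\le\tfrac12,\ \eta_1\ge-\lambda\}.
\]
We write $\partial_j=\partial/\partial\eta_j$. Let $H(w)$ be the supremum over $U$ of the absolute values of $F_\eta(w)$ and its $\eta$-derivatives of order at most two. A sequence $(\theta,\nu)$ with $\theta>0$ is called \emph{regular} if $\lambda$ is bounded away from zero, and \emph{sparse} if $\lambda\to0$.

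\begin{lem}\label{lem:F}
\begin{enumerate}[(a)]
\item $H\le C$ and $\int(1+w^2)H^2\le C$. Along a subsequence, $F_0$ and $\nabla_\eta F_0$ converge pointwise, and the limit of $F_0$ is positive almost everywhere.
\item For $\eta\in U$ with $|\eta|_\infty\le1/4$,
\[
(\partial_2F_\eta)^2/F_\eta\le CH,\qquad(\partial_1F_\eta)^2/F_\eta\le C\{H+F_\eta/(\lambda+\eta_1)^2\}.
\]
\item Along the subsequence in (a), $\sqrt{F_0}$ and $\partial_2\sqrt{F_0}$ converge in $L^2$. Also $\sup_{|\eta|\le t}|\partial_2\sqrt{F_\eta}-\partial_2\sqrt{F_0}|\to0$ in $L^2$ whenever $t\to0$. For regular sequences the same holds for $\partial_1$.
\item For all $\vartheta\ge0$ and $\beta$, the characteristic functions of $\bar f_{\vartheta,\beta}$ and $\bar f_{\theta,0}$ differ by at least $c\min\{1,(|\vartheta-\theta|+|\beta|)/s\}$ somewhere on $[-1/s,1/s]$.
\end{enumerate}
\end{lem}

\begin{proof}
The Mellin transform of $A$ gives $\varphi_A(t):=\E A^{it}=\Gamma(1-i(1+\theta)t)/\Gamma(1-it)$. Also $\varphi_G(t):=\E e^{itG}=(\nu/2)^{-it}\Gamma(\nu/2+it)/\Gamma(\nu/2)$. With $\psi$ the digamma function, the characteristic function of $F_\eta$ is
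\begin{equation}\label{eq:FT}
\begin{split}
\widehat F_\eta(\xi)&=\varphi_G(\xi/s)\exp\Big\{i\xi\eta_2+\int_0^{\theta+s\eta_1}L_\vartheta(\xi/s)\,d\vartheta\Big\},\\
L_\vartheta(t)&=-it\big[\psi(1-i(1+\vartheta)t)+\log(\vartheta+\sigma)\big].
\end{split}
\end{equation}
We have $\psi(1-iy)=\log(1+|y|)+O(1)$, and $y^j\psi^{(j)}(1-iy)=O(1)$ for $j\ge1$. So at $t=\xi/s$ the square bracket has modulus at most $C+|\log|\xi||+|\log((\vartheta+\sigma)/s)|$. The last term has integral $O(s)$ and is bounded at the upper limit of integration. Hence the exponent in \eqref{eq:FT} and each of its $\eta$-derivatives are $O(|\xi|(1+|\log|\xi||))$, and their $\xi$-derivatives are $O(1+|\log|\xi||)$. Moreover $|(\log\varphi_G)'(t)|=|\psi(\nu/2+it)-\log(\nu/2)|\le C(1+|t|)/\nu$, and
\begin{align*}
|\varphi_A(t)|^2&=\frac{(1+\theta)\sinh\pi t}{\sinh\pi(1+\theta)t}\le(1+\theta)e^{-\pi\theta|t|},\\
|\varphi_G(t)|^2&=\prod_{j\ge0}\Big(1+\frac{t^2}{(j+\nu/2)^2}\Big)^{-1}\le e^{-t^2/(4\nu+4|t|)}\le Ce^{-\sigma|t|/4}.
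\end{align*}
In the product we kept the factors with $j\le\nu/2+|t|$. Thus each $\eta$-derivative of $\widehat F_\eta$ is $O(e^{-c|\xi|})$, with $\xi$-derivative $O((1+|\log|\xi||)e^{-c|\xi|})$.

(a) By Fourier inversion and Plancherel's theorem, each $\eta$-derivative of $F_\eta$ is bounded in $L^\infty$ and in $L^2((1+w^2)dw)$. Sobolev's inequality on the rectangle $U$ gives the bounds on $H$. These functions are also analytic and uniformly bounded in a fixed strip, so Montel's theorem gives the subsequence. The limit of $F_0$ is an analytic probability density, and hence positive almost everywhere.

(b) We use Glaeser's inequality \cite{Gl}. If $g\ge0$ and $|g''|\le H$ on $[-t_0,t_0]$, then $|g'(0)|\le g(0)/t+tH/2$ for $0<t\le t_0$. Optimizing in $t$ gives $g'(0)^2/g(0)\le2H+4g(0)/t_0^2$. Apply this in each coordinate of $\eta$, and use $F_\eta\le H$.

(c) The convergences hold almost everywhere by (a). By (b) the squares are dominated by $CH$, which is bounded and has uniformly small tail integrals.

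(d) At $t=1/s$ and index $\vartheta$ we have $\partial_\vartheta\log|\varphi_A|^2=-\pi t(\coth y-1/y)\le-c/s$, where $y=\pi(1+\vartheta)t\ge c$. The bounds above also give $|\widehat F_0|\ge c$ on $[-1,1]$. So the moduli at $t=1/s$ differ by at least $c\min(1,|\vartheta-\theta|/s)$. A shift by $\beta$ changes the characteristic function of $\bar f_{\theta,0}$ by at least $c\min(1,|\beta|/s)$ somewhere on $[-1/s,1/s]$. A change of index at fixed $\beta$ changes it by at most $C\min(1,|\vartheta-\theta|/s)$. The triangle inequality finishes the proof.
\end{proof}

For a sparse sequence put $\ell=\ell_\nu(\theta)$, $u=u_\nu(\ell)$ and $\varpi=\theta/u$. Then $e^{-\ell}\sim\lambda$, $u/\sigma\to\infty$ and $\varpi\ge c\lambda/\ell$. Let $P_x=F_{((x-1)\lambda,0)}$, the density with index $x\theta$. Define
\[
R(y)=\tfrac\nu2(e^y-1-y),\qquad\cT=\{w>0:R(sw)>\ell+\sqrt\ell\},
\]
and note that $\inf\cT\to\infty$. The next lemma says that the score of $\log\theta$ is essentially the indicator of $\cT$.

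\begin{lem}\label{lem:sparse}
For a sparse sequence, $\int_\cT P_0=o(\varpi)$, and $\partial_x\int_\cT P_x\sim\varpi$ uniformly in bounded $x\ge0$. With $S=x\partial_xP_x/P_x$, uniformly for $x$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{eq:score}
\int(S-1_\cT)^2P_x=o(\varpi).
\end{equation}
\end{lem}

\begin{proof}
The density $P_0$ of $G/s$ is a constant of order one times $e^{-R(sw)}$. By Chernoff's bound, the tail of $G$ beyond $y$ is at most $e^{-R(y)}$ on either side. So $\int_\cT P_0\le C\lambda e^{-\sqrt\ell}=o(\varpi)$. Let $\mathcal B=\{R(sw)\le\ell-\sqrt\ell\}$, and let $\mathcal Z$ be the complement of $\mathcal B\cup\cT$. It consists of a left half-line and an interval. With $k=\partial_1F_{(-\lambda,0)}$, we first show that
\begin{equation}\label{eq:k}
\lambda\int_\cT k\sim\varpi,\qquad\lambda\int_{\mathcal Z}|k|=o(\varpi).
\end{equation}

Let $\Pi$ be the measure on $(0,\infty)$ with $\Pi(y,\infty)=1/(e^y-1)$. Its density is at most $y^{-2}$, and $\int_\sigma^\infty y\,\Pi(dy)=-\log\sigma+O(1)$. Gauss's integral for $\psi$ and an integration by parts give
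\[
L_0(t)=\int_\sigma^\infty(e^{ity}-1)\Pi(dy)+\int_0^\sigma(e^{ity}-1-ity)\Pi(dy)+itc_\sigma,\qquad|c_\sigma|\le C.
\]
Hence $k=k_1+k_2$, where
\[
k_2(w)=s\int_\sigma^\infty P_0(w-y/s)\,\Pi(dy)\ge0,\qquad|k_1(w)|\le C\max_{j\le2}\sup_{|y|\le\sigma}|P_0^{(j)}(w-y/s)|.
\]
We have $\sigma|R'|+\sigma^2R''\le C(1+R)$, so $1+R$ changes by a bounded factor over a distance $\sigma$. Therefore $|k_1(w)|\le Ce^{-cR(sw)}$ and $\int_{\mathcal B^c}|k_1|\le C\lambda^c$. By Chernoff's bound, the mass of $k_2$ on the left half-line of $\mathcal Z$ is also at most $C\lambda^c$.

Now let $u'\sim u$ and $Y=e^G$, which has mean $1$ and variance $2\sigma^2$. Then
\[
\int_{e^{sw}>1+u'}k_2=s\,\E\min\Big\{\frac1{e^\sigma-1},\frac Y{(1+u'-Y)_+}\Big\}\sim\frac su .
\]
Indeed, fix a small $t>0$. By Chebyshev's inequality, the event $|Y-1|>tu'$ contributes at most $2\sigma/(tu')^2=o(1/u)$ to the expectation. On its complement the minimum is eventually the second term, which lies between $Y/((1+t)u')$ and $Y/((1-t)u')$. Since $u_\nu$ is concave, $u_\nu(\ell\pm\sqrt\ell)\sim u$. This proves \eqref{eq:k}.

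By Taylor's formula, $\partial_xP_x=\lambda k+O(\lambda^2H)$, which gives the claim on $\partial_x\int_\cT P_x$. Likewise
\[
SP_x=x\lambda k+O(\lambda^2H),\qquad(S-1)P_x=-P_0+O(\lambda^2H).
\]
On $\mathcal B$ we have $P_x\ge P_0-C\lambda\ge c\lambda e^{\sqrt\ell}$. So $\int_{\mathcal B}S^2P_x\le C\lambda e^{-\sqrt\ell}\int H^2=o(\varpi)$. Lemma \ref{lem:F}(b) gives $S^2P_x\le C(P_x+\lambda^2H)$ everywhere. In particular $|S|\le C$ where $P_x\ge\lambda^2H$. Treating this set and its complement separately, we get
\[
(S-j)^2P_x\le C(|S-j|P_x+\lambda^2H),\qquad j=0,1.
\]
Thus the integral in \eqref{eq:score} is at most $C\lambda\int_{\mathcal Z}|k|+C\lambda^2$ over $\mathcal Z$, and at most $C\int_\cT P_0+C\lambda^2$ over $\cT$. Both bounds are $o(\varpi)$.
\end{proof}

Let $\tilde{\mathbf J}$ be the information matrix of $F_\eta$ at $\eta=0$. Define the normalized score $\bl=(l_1,l_2)=(\tilde J_{11}^{-1/2}\partial_1F_0,\partial_2F_0)/F_0$, and let $\bG$ be its covariance matrix. By the chain rule,
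\begin{equation}\label{eq:chain}
\mathbf J_\nu(\theta)^{-1}=\mathbf E\bG^{-1}\mathbf E^\top,\qquad
\mathbf E=s\begin{pmatrix}\tilde J_{11}^{-1/2}&0\\-\tilde J_{11}^{-1/2}\log s&1\end{pmatrix}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:info}]
By Lemma \ref{lem:F}(d), $c|\mathbf t|\le\|\mathbf t^\top\nabla_\eta F_0\|_1\le(\mathbf t^\top\tilde{\mathbf J}\mathbf t)^{1/2}$ for $\mathbf t\in\mathbb R^2$. By Lemma \ref{lem:F}(b), $\tilde J_{22}\le C$ and $\tilde J_{11}\le C/\lambda^2$. So $v_\nu\asymp s^2\asymp\bar v_\nu$ for regular sequences.

For sparse sequences, Lemma \ref{lem:sparse} gives $\tilde J_{11}\sim\varpi/\lambda^2$ and
\begin{equation}\label{eq:l1}
l_1=\varpi^{-1/2}1_\cT+o(1)\quad\text{in }L^2(F_0).
\end{equation}
Since $\int_\cT l_2^2F_0\le C\int_\cT H\to0$, we get $\Gamma_{12}\to0$. Hence $v_\nu\sim s^2/\tilde J_{11}\sim\theta u$. Every sequence has a regular or a sparse subsequence, so the bounds are uniform.
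\end{proof}

The proof also shows that $\bG$, $\bG^{-1}$ and $\mathbf E$ are bounded, and that $\tilde J_{11}\asymp s^2/\bar v_\nu$. We will use three elementary properties of $\bar v=\bar v_\nu$, which follow from the concavity of $u_\nu$ and from $u_\nu(1)\ge2\sigma$. The function $\bar v(\vartheta)$ increases, $\bar v(\vartheta)/\vartheta^2$ decreases, and
\begin{equation}\label{eq:vbar}
\bar v(\vartheta)/\vartheta\ge\tfrac12\bar v(\theta)/\theta\qquad\text{if }0<\vartheta\le\theta\text{ and }\theta-\vartheta\le s/2 .
\end{equation}

\begin{lem}\label{lem:geom}
\begin{enumerate}[(a)]
\item For $0\le\vartheta\le\theta$ and $\theta>0$, $h(\bar f_{\theta,0},\bar f_{\vartheta,\beta})\asymp\min\{1,(\theta-\vartheta)/\sqrt{\bar v(\theta)}+|\beta|/s\}$.
\item Suppose that $\nu'/\nu\to1$ or $\theta^2\min(\nu,\nu')\to\infty$. Then $v_{\nu'}(\theta)\sim v_\nu(\theta)$. The covariance matrix of $(\zeta_1/\sqrt{v_\nu},\zeta_2)$, where $\zeta\sim N(0,\mathbf J_\nu^{-1})$, changes by $o(1)$ when $\nu$ is replaced by $\nu'$.
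\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $\bar v(\theta)\le Cs^2$, Lemma \ref{lem:F}(d) lets us assume $\theta-\vartheta+|\beta|\le s/4$. The upper bound follows by integrating the square root of the information, using \eqref{eq:vbar}. If $\lambda\ge c$, the lower bound is Lemma \ref{lem:F}(d). Let $\lambda$ be small and $\beta=0$. By Lemma \ref{lem:sparse}, the two probabilities of $\cT$ are at most $2\varpi$ and differ by at least $\varpi(\theta-\vartheta)/(2\theta)$. So $h\ge c(\theta-\vartheta)/\sqrt{\theta u}$. For general $\beta$, use the triangle inequality and the bound $|\beta|/s\le Ch$ from Lemma \ref{lem:F}(d).

(b) In both cases $|\sigma'-\sigma|/s\to0$, and $G/s$ has the same subsequential limits for $\nu$ and $\nu'$. By \eqref{eq:FT}, so do $F_0$ and $\nabla_\eta F_0$. Lemma \ref{lem:F}(c), together with Lemma \ref{lem:sparse} in the sparse case, gives $\bG'-\bG\to0$ and $\tilde J'_{11}\sim\tilde J_{11}$. Now apply \eqref{eq:chain}.
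\end{proof}

\subsection{The radial fit}
\begin{prop}\label{prop:fit}
Let $W_1,\dots,W_N$ be independent with density $f_{\theta,\nu}(\cdot-\tau)=\bar f_{\theta,\beta}$, where $\theta$ is bounded and all parameters may depend on $N$. Let $(\hat\theta,\hat\tau)$ be the radial fit, $w_i=(W_i-\beta)/s$ and $\theta^*=\theta^*_{N,\nu}$.
\begin{enumerate}[(a)]
\item The fitted density is within Hellinger distance $O_P(N^{-1/2})$ of the true one, and $\hat\theta-\theta=O_P(\rho_{N,\nu}(\theta))$.
\item If $\theta/\theta^*\to\infty$, then $\bl$ satisfies Lindeberg's condition and
\[
\sqrt N(\hat\theta-\theta,\hat\tau-\tau)^\top=\mathbf E\Big\{\bG^{-1}N^{-1/2}\sum_i\bl(w_i)+o_P(1)\Big\}.
\]
\item If $\theta/\theta^*\to x_0<\infty$, then $\hat\theta/\theta^*\stackrel d\to\mathrm{Poisson}(x_0)$.
\end{enumerate}
\end{prop}

\begin{proof}
By equivariance take $\beta=0$. Note that $\ell_\nu(\theta^*)\sim\log N$. So $(\theta^*,\nu)$ is sparse, with $u\sim N\theta^*$ and $N\varpi\to1$.

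(a) With probability tending to one, the true parameter satisfies the constraint in the fit. On this event the fitted and true distribution functions are within $2N^{-1/4}$. The laws $F_0$ are tight, so Lemma \ref{lem:F}(d) shows that the fitted $\hat\eta$ tends to zero in probability.

Consider a Hellinger ball of small radius $t$ around the truth. By Lemma \ref{lem:geom}(a) and \eqref{eq:vbar}, it lies in a rectangle on which $|\eta_2|\le Ct$ and $\int\|\partial_1\sqrt{F_\eta}\|_2\,d\eta_1\le Ct$. For $t'\le t$, cut the rectangle into $(Ct/t')^2$ cells whose sides are at most $t'$ in these two scales. The oscillation of $\sqrt{F_\eta}$ over a cell is at most $Ct'\sqrt H+\int|\partial_1\sqrt{F_\eta}|\,d\eta_1$, the integral being along one side. This function has $L^2$ norm at most $Ct'$. So the ball is covered by $(Ct/t')^2$ Hellinger brackets of size $t'$. Under such a bound, a consistent estimator whose likelihood is at least that of the truth has Hellinger error $O_P(N^{-1/2})$. This is \cite[Theorems 3.4.1 and 3.4.4]{vdVW}, which allow the model to depend on $N$.

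By Lemma \ref{lem:geom}(a), $|\hat\theta-\theta|^2\le K\bar v(\theta\vee\hat\theta)/N$ with probability close to one for large $K$. Put $\theta_1=\theta\vee\theta^*$. If $\hat\theta\ge2\theta_1$, this gives $\hat\theta/4\le K(\hat\theta/N+C\theta^*)$, so $\hat\theta\le C_K\theta^*$. In every case $\bar v(\theta\vee\hat\theta)\le C_K\bar v(\theta_1)$, which proves (a).

(b) We have $N\lambda^2\tilde J_{11}\asymp N\theta^2/\bar v(\theta)\to\infty$. In the sparse case this says $N\varpi\to\infty$. Lindeberg's condition now follows from Lemma \ref{lem:F}(c) and \eqref{eq:l1}. For $|\mathbf t|\le K$ put $\eta=N^{-1/2}(\tilde J_{11}^{-1/2}t_1,t_2)$, so that $\eta_1=o(\lambda)$. We claim that
\begin{equation}\label{eq:dqm}
X_{\mathbf t}:=\sqrt{F_\eta/F_0}-1=\frac{\mathbf t^\top\bl}{2\sqrt N}+\mathcal R_{\mathbf t},\qquad
\Big\|\sup_{|\mathbf t|\le K}|\mathcal R_{\mathbf t}|\Big\|_{L^2(F_0)}=o(N^{-1/2}).
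\end{equation}
Move first in $\eta_1$ and then in $\eta_2$. Lemma \ref{lem:F}(c) handles the second move, and also the first one in the regular case. In the sparse case, \eqref{eq:score} says that
\begin{equation}\label{eq:ode}
\big\|\partial_x\big(x^{-1_\cT/2}\sqrt{P_x}\big)\big\|_2=o(\sqrt\varpi).
\end{equation}
Integrating over $|x-1|\le CK/\sqrt{N\varpi}$ and using \eqref{eq:l1} proves \eqref{eq:dqm}.

By the construction in (a), the class $\{\sqrt N\mathcal R_{\mathbf t}\}$ has polynomial bracketing numbers. Its envelope tends to zero in $L^2(F_0)$. The bracketing maximal inequality \cite[Corollary 19.35]{vdV} therefore gives $\sup_{\mathbf t}|\sum_i(\mathcal R_{\mathbf t}(w_i)-\E\mathcal R_{\mathbf t})|=o_P(1)$. Also $\max_i\sup_{\mathbf t}|X_{\mathbf t}(w_i)|=o_P(1)$ and $2\E X_{\mathbf t}=-\E X_{\mathbf t}^2$. Expanding the logarithm, we get, uniformly in $|\mathbf t|\le K$,
\[
2\sum_i\log(1+X_{\mathbf t}(w_i))=\mathbf t^\top N^{-1/2}\sum_i\bl(w_i)-\tfrac12\mathbf t^\top\bG\mathbf t+o_P(1).
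\]
With probability tending to one, all these parameters satisfy the constraint. The maximizer $\hat{\mathbf t}$ is tight by (a). Hence $\hat{\mathbf t}=\bG^{-1}N^{-1/2}\sum_i\bl(w_i)+o_P(1)$. Finally, $\hat\theta-\theta=s\hat\eta_1$ and $\hat\tau-\tau=s\{\hat\eta_2-\hat\eta_1\log s+O(\hat\eta_1^2)\}$.

(c) Take $\theta^*$ as the base point. Consider the index $x\theta^*$ and $\eta_2=t/\sqrt N$, with $0\le x\le K$ and $|t|\le K$. Then
\[
X:=\sqrt{F_\eta/F_0}-1=(\sqrt x-1)1_\cT+\frac{tl_2}{2\sqrt N}+\mathcal R,
\]
with a remainder as in \eqref{eq:dqm}. For $x\ge x_1>0$ this follows from \eqref{eq:ode}. It extends to $x\ge0$ because $\int_0^{x_1}\|\partial_x\sqrt{P_x}\|_2\,dx\le C\sqrt{x_1/N}$ by \eqref{eq:vbar}, and $x_1$ is arbitrary.

Under the base point, the number $N_\cT$ of observations in $\cT$ is asymptotically Poisson$(1)$. These observations contribute the factor $x^{N_\cT}+o_P(1)$ to the likelihood ratio. For the others, expand as in (b), using
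\[
2N\E[X1_{\cT^c}]=-N\E X^2-2N\E[X1_\cT]=1-x-t^2\Gamma_{22}/4+o(1).
\]
The likelihood ratio is therefore, uniformly in $(x,t)$,
\[
x^{N_\cT}e^{1-x}\exp\Big\{tN^{-1/2}\sum_il_2(w_i)-t^2\Gamma_{22}/2\Big\}+o_P(1).
\]
By Le Cam's first and third lemmas, the true law is contiguous to the base law, and under it $N_\cT\stackrel d\to\mathrm{Poisson}(x_0)$. The maximizer is tight by (a), so $\hat\theta/\theta^*=N_\cT+o_P(1)$.
\end{proof}

\subsection{Removing the unknown location and shape}
Here $\varepsilon$ is any non-random sequence in $[(\log n)^{-1/2},\varepsilon_0]$. Put
\[
e^\tau=\tr(\T^{-1}\bS_\cK)/q,\quad\M=e^{-\tau}\T^{-1/2}\bS_\cK\T^{-1/2}=\I+\D,\quad\delta=\|\D\|,\quad\nu_0=q^2/\tr\M^2 .
\]
Then $\tr\D=0$. Given $B_1$ and $B_2$, the remaining observations satisfy
\begin{equation}\label{eq:y}
e^{-\tau/2}\y=\sqrt A\,\M^{1/2}\z+\bd,\qquad W=\tau+\log A+\log Q,\qquad Q=|\M^{1/2}\z+\bd'|^2/q .
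\end{equation}
Here $\z\sim N(0,\I_q)$, the vector $\bd$ is fixed, and $\bd'=\bd/\sqrt A$. Each negative moment of $A$ is bounded. We write $\bo=\z/|\z|$.

\begin{lem}\label{lem:pilot}
We have $\PP(\delta\le1/8)\to1$ and $\delta^2+|\bd|^2=O_P(q/m)$. For each $j$, $\tilde\mu_j-\mu_j=O_P(\sqrt{\Sigma_{jj}/m})$. If $q>\log n$, then $\hat\nu/\nu_0-1=O_P(\sqrt q/m)$.
\end{lem}

\begin{proof}
The differences $\mathbf v_j$ are centred elliptical. By \cite[Theorem 1.1]{LR}, if $t\le c$ and $m\ge Cq/t^2$, then a scalar multiple $\T'$ of $\T$ satisfies $\|\I-\bS_\cK^{1/2}\T'^{-1}\bS_\cK^{1/2}\|\le t$ with probability at least $1-e^{-ct^2m}$. The constants here are absolute. Since $q/m\le2\varepsilon_0^2$, this gives the claims on $\delta$ when $\varepsilon_0$ is small.

Each coordinate of $\sqrt A\,\M^{1/2}\z$ is symmetric, with density bounded below on $[-1,1]$. Hoeffding's inequality gives $\PP(|d_k|>t\mid B_1)\le2e^{-cmt^2}$ for $t\le1$. Hence $|\bd|^2=O_P(q/m)$. The same argument applies to $\tilde\mu_j$.

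Let $X=\bo^\top\D\bo$. Then $\E[q\bo\bo^\top X]=2\D/(q+2)$ and $(\E X^4)^{1/2}\le C\delta^2/q$. Expanding $1/(1+X)$ gives, in operator norm,
\begin{equation}\label{eq:sign}
\E\big[q\bo\bo^\top/(1+X)\big]=\I+O(\delta/q).
\end{equation}
So $\mathbf S=\E[\mathbf s_1\mathbf s_1^\top\mid B_1]$ satisfies $q\mathbf S=\M+O(\delta/q)$ and $\tr\mathbf S=1$. Given $B_1$, the quantity $q/\hat\nu$ is a $U$-statistic with mean
\[
q\tr\mathbf S^2=1+\|q\mathbf S-\I\|_F^2/q=q/\nu_0+O(\delta^2/q).
\]
Its kernel has bounded second moment, and its projection $q\,\mathbf s_1^\top\mathbf S\mathbf s_1$ is $1+O(\delta)$. Its variance is therefore $O(\delta^2/m+1/m^2)$.
\end{proof}

From now on we condition on $B_1$ and $B_2$. We take an arbitrary sequence of realizations that satisfy the bounds of Lemma \ref{lem:pilot} with a fixed constant, on which later constants may depend. It is enough to prove convergence and tightness along such sequences.

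We also need a dimension-free expansion. Let $\mathcal L$ be the likelihood ratio of $N(\bd',\I+\D)$ to $N(0,\I)$. If $\|\D\|_F^2+|\bd'|^2\le1/4$, then
\begin{equation}\label{eq:LR}
\big\|\mathcal L-1-\bd'^\top\z-\tfrac12(\z^\top\D\z-\tr\D)\big\|_{L^2}\le C(\|\D\|_F^2+|\bd'|^2).
\end{equation}
Indeed, $\E\mathcal L^2=\det(\I-\D^2)^{-1/2}\exp\{\bd'^\top(\I-\D)^{-1}\bd'\}$. The projection of $\mathcal L$ on polynomials of degree at most two is $1+\bd'^\top\z+\frac12(\z^\top\D'\z-\tr\D')$, where $\D'=\D+\bd'\bd'^\top$. Its squared norm is $1+|\bd'|^2+\frac12\|\D'\|_F^2$. Subtracting this from $\E\mathcal L^2$ gives \eqref{eq:LR}.

\begin{prop}\label{prop:red}
The joint law of $(W_i)_{i\in B_3\cup B_4}$ is contiguous to that of a sample from $f_{\theta,\hat\nu}(\cdot-\tau)$. If $\varepsilon\to0$, the Hellinger distance for one observation is $o(n^{-1/2})$, so the total variation distance between the joint laws tends to zero.
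\end{prop}

\begin{proof}
Let $q\le\log n$. Outside an event for $A$ of probability $O(|\bd|^6)=o(1/n)$, the expansion \eqref{eq:LR} applies. Since $\tr\D=0$, its two linear terms have zero conditional mean given $|\z|$. So the $\chi^2$-divergence of $Q$ from $\chi_q^2/q$, averaged over these $A$, is $O(q^4/m^2)=o(1/n)$. This proves both claims.

Let $q>\log n$. We show that, given $A$ with $|\bd'|^2\le\sqrt q$,
\begin{equation}\label{eq:chi}
\chi^2\big(Q\,\big\|\,\chi^2_{\nu_0}/\nu_0\big)\le C(\delta^2+|\bd'|^2)^2/q .
\end{equation}
Put $\bar\nu=\nu_0/2$. Write the eigenvalues of $(\nu_0/q)\M$ as $1+\gamma_j$. Then $|\gamma_j|\le1/4$ and
\[
-\sum_j\gamma_j=\sum_j\gamma_j^2=q-\nu_0\le2\bar\nu\delta^2 .
\]
The Laguerre polynomials $L_k=L_k^{(\bar\nu-1)}$ are orthogonal under the Gamma$(\bar\nu)$ law, with squared norms $(\bar\nu)_k/k!$. Their generating function is $(1-t)^{-\bar\nu}e^{-xt/(1-t)}$. So, in the eigenbasis of $\M$,
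\[
\Phi(t):=\sum_k\E L_k(\bar\nu Q)\,t^k=(1-t)^{(q-\nu_0)/2}\prod_j(1+\gamma_jt)^{-1/2}\exp\Big\{-\frac{\nu_0\,(d'_j)^2\,t}{2q(1+\gamma_jt)}\Big\}.
\]
Give the complex unit disc the probability density $\frac{\bar\nu-1}\pi(1-|t|^2)^{\bar\nu-2}$, and write $\E_t$ for its expectation. The monomials $t^k$ are orthogonal, with $\E_t|t|^{2k}=k!/(\bar\nu)_k$. The variable $Y=-\log(1-|t|^2)$ is exponential with rate $\bar\nu-1$. The law of $Q$ is determined by its moments, so by Parseval's identity the left side of \eqref{eq:chi} equals $\E_t|\Phi-1|^2$.

For $\bd'=0$, the coefficients of $t$ and $t^2$ in $\log\Phi$ vanish, and that of $t^k$ is at most $(q-\nu_0)/k$ in modulus. Since $\sum_{k\ge3}|t|^k/k\le|t|Y$, in general
\[
|\log\Phi(t)|\le|t|\,(2\bar\nu\delta^2Y+|\bd'|^2).
\]
Using $|t|\le\min(1,\sqrt Y)$, we obtain
\[
|\Phi-1|^2\le Y(2\bar\nu\delta^2Y+|\bd'|^2)^2\exp\{\bar\nu Y/16+2\sqrt{qY}\}.
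\]
Since $2\bar\nu\le q\le3\bar\nu$, taking expectations gives \eqref{eq:chi}.

The excluded values of $A$ have probability $O((|\bd|^2/\sqrt q)^3)=O(n^{-3/2})$. Averaged over the others, \eqref{eq:chi} is $O(q/m^2)=O(\varepsilon/n)$. Finally, the laws $\chi^2_\nu/\nu$ form an exponential family in $\nu/2$, with information $\psi'(\nu/2)-2/\nu\le4/\nu^2$. So the $\chi^2$-divergence of $\chi^2_{\nu_0}/\nu_0$ from $\chi^2_{\hat\nu}/\hat\nu$ is also $O(q/m^2)$. Adding $\log A$ cannot increase these divergences. A $\chi^2$-divergence of order $1/n$ for one observation implies contiguity for $n$ observations, and $h^2\le\chi^2$.
\end{proof}

\subsection{The main theorems}
\begin{proof}[Proof of Theorem \ref{thm:rate}]
(a) For non-random $\varepsilon$ we have $\hat\nu\asymp q$. Propositions \ref{prop:fit}(a) and \ref{prop:red} then give $\hat\theta-\theta=O_P(\rho_{n,q}(\theta))$. Applied to the observations set aside, this gives $\check\theta-\theta=o_P(\theta+n^{-1/2})$ by \eqref{eq:phases}. Since $\check r=\min(r,n-1)$ almost surely, $\check\kappa/\kappa\to1$ in probability. Condition on these observations, so that $\varepsilon$ in \eqref{eq:eps} is non-random.

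If $\kappa$ is bounded away from zero, so is $\varepsilon$, and $q\asymp r\wedge n$. If $\kappa\to0$, then $\varepsilon\to0$ and $\varepsilon^3/\kappa\to\infty$. In that case $q<r$ forces $r/n>\varepsilon^3$, and so $\kappa=1/(1+n\theta^2)$. Thus under Assumption \ref{as:2}, along subsequences,
\begin{equation}\label{eq:dich}
\varepsilon\to0,\qquad\hat\nu\sim q,\qquad\text{and either } q=r\text{ or }q\theta^2\to\infty .
\end{equation}
In all cases $\rho_{n,q}(\theta)\asymp\rho$.

(b) Let $\nu=r\wedge n$ and $\theta''=\theta+c_0\rho$, with $c_0\le1$. We have $\bar v(\theta'')\ge cc_0n\rho^2$. This follows from monotonicity if $\theta''\ge\theta^*_{n,\nu}$. Otherwise it follows from \eqref{eq:vbar} and $\rho\asymp\theta^*_{n,\nu}$. By Lemma \ref{lem:geom}(a), $nh^2(\bar f_{\theta,0},\bar f_{\theta'',0})\le Cc_0$. The radii are sufficient in the spherical model. So for small $c_0$ there are two centred spherical stable laws on $\mathbb R^\nu$, with parameters $\theta$ and $\theta''$, whose $n$-fold products are within $1/4$ in total variation. If $r\le n$, pad with zero coordinates and apply Le Cam's two-point bound.

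Let $r>n$. Write a vector from either spherical law as $\x'=\sqrt{e^\tau A}\,\z'\in\mathbb R^n$. Append the $r-n$ coordinates $\x''=\B\x'+\sqrt{e^\tau A}\,\z''$, with $\z''$ independent and standard normal, and pad with zeros. For each $\B$ this is a law \eqref{eq:cf} of rank $r$. Give $\B$ independent $N(0,t^2)$ entries.

The $n\times n$ data matrix $\mathbf X'$ of the first $n$ coordinates is almost surely invertible. Given $\mathbf X'$ and the $A_i$, the appended columns are independent with law $N(0,t^2\mathbf X'\mathbf X'^\top+e^\tau\operatorname{diag}(A_i))$. As $t\to\infty$, the total variation distance of this law from $N(0,t^2\mathbf X'\mathbf X'^\top)$ tends to zero. The latter depends on $\mathbf X'$ only. By dominated convergence, for large $t$ the two mixtures are within $1/3$ in total variation. The two-point bound, applied to the mixtures, finishes the proof.
\end{proof}

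\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:dich}, $N\sim n$ and Lemma \ref{lem:geom}(b) applies to $\hat\nu$ and $r$. Also $\hat\alpha-\alpha=-\frac12\alpha^2(\hat\theta-\theta)(1+o_P(1))$. In (c) the product $q\theta^2$ is bounded, so $q=r$ and $\theta^*_{N,\hat\nu}\sim\theta^*_{n,r}$. Hence (c) follows from Propositions \ref{prop:fit}(c) and \ref{prop:red}. We turn to (a), and normalize $\Sigma_{jj}=1$ for the coordinates in $\mathcal P$.

\paragraph{The radial component.}
We have $\theta/\theta^*_{N,\hat\nu}\to\infty$. By Proposition \ref{prop:red}, the expansion in Proposition \ref{prop:fit}(b) holds for the actual $W_i$, with $\nu=\hat\nu$. By Lindeberg's condition we may replace $\bl$ in it by $\bar\bl=\bl\,1\{|\bl|\le\sqrt N\}$. For two laws $P,P'$ at Hellinger distance $h$ and a bounded function $\varphi$,
\[
\big|\|\varphi\|_{L^2(P)}-\|\varphi\|_{L^2(P')}\big|\le h\|\varphi\|_\infty,\qquad|P\varphi-P'\varphi|\le h\big(\|\varphi\|_{L^2(P)}+\|\varphi\|_{L^2(P')}\big).
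\]
Here $h=o(N^{-1/2})$. So under the actual law, $\bar\bl$ has mean $o(N^{-1/2})$ and covariance $\bG+o(1)$, and it satisfies Lindeberg's condition. Its $L^2$ approximations by functions of size $O(\sqrt N)$ also carry over.

It remains to prove that
\begin{equation}\label{eq:goal}
\sqrt N\big(e^{\tau-\hat\tau}\hat\Sigma_{jk}-\Sigma_{jk}\big)=N^{-1/2}\sum_{i\in B_4}\Psi_{jk,i}+o_P(1),
\end{equation}
where the pairs $(\bar\bl(w_i),\Psi_i)$ are independent and identically distributed, and $\Psi$ has the following properties. It is centred and has bounded fourth moments. Its covariance is that of $\mathbf Z$ up to $o(1)$. Its covariance with $\bar\bl$ tends to zero. Part (a) then follows from the Lindeberg--Feller theorem, \eqref{eq:chain} and Lemma \ref{lem:geom}(b).

\paragraph{The matrix component for $q>\log n$.}
Put $e_j=\mu_j-\tilde\mu_j$ and $Q_t=|\M^{1/2}\z+t\bd|^2/q$. By \eqref{eq:Slarge}, $e^{\tau-\hat\tau}\hat\Sigma_{jk}$ is an average of independent copies of
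\[
V(t)=(g_j+te_j)(g_k+te_k)/Q_t\quad\text{at }t=A^{-1/2}.
\]
By Anderson's inequality and $q\to\infty$, each negative moment of $Q_t$ is eventually bounded, uniformly in $t$. Hence $V(A^{-1/2})-g_jg_k\to0$ in $L^2$.

Next we bound the bias. The function $t\mapsto\E V(t)$ is even. We have $|\partial_tQ_t^{-1}|\le2Q_t^{-3/2}|\bd|/\sqrt q$ and $|\partial_t^2Q_t^{-1}|\le CQ_t^{-2}|\bd|^2/q$. So its second derivative is $O((1+t^2)/m)$, and $\E V(A^{-1/2})=\E V(0)+O(1/m)$. Write $g_j=\mathbf u_j^\top\z+g_j^\perp$ with $g_j^\perp$ independent of $\z$. If $q=r$, then $g_j^\perp=0$. By \eqref{eq:sign}, $\E[\z\z^\top/Q_0]=\I+O(\delta/q)$ and $\E[1/Q_0]=1+O(1/q)$. Therefore
\[
\E V(0)=\Sigma_{jk}+O\big((qm)^{-1/2}\big)+O\big(1_{q<r}/q\big)=\Sigma_{jk}+o(n^{-1/2}).
\]
We used that $q\varepsilon\ge\sqrt{\log n}$, and that $q=\lfloor\varepsilon^3n\rfloor$ if $q<r$. This gives \eqref{eq:goal} with $\Psi_{jk}=g_jg_k-\Sigma_{jk}$. Since $r\to\infty$, its covariance is that of $\mathbf Z$ up to $o(1)$.

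In the sparse case $\E[\Psi\bar l_1]\to0$, because by \eqref{eq:l1} the function $\bar l_1$ is concentrated in $L^2$ on an event of vanishing probability. In all other cases, Lemma \ref{lem:F}(c) shows that a component of $\bar\bl$ is approximated in $L^2$, as well as we like, by a fixed bounded Lipschitz function of $w$. Since $\delta+|\bd|\to0$, \eqref{eq:y} gives $W=\tau+\log(A|\z|^2/q)+o_P(q^{-1/2})$. So $w$ is a function of $(A,|\z|)$ up to $o_P(1)$. Finally, $\E[\Psi_{jk}\mid A,|\z|]=\mathbf u_j^\top\mathbf u_k(|\z|^2/q-1)\to0$ in $L^2$. Hence $\E[\Psi\bar\bl]\to0$.

\paragraph{The matrix component for $q\le\log n$.}
Here $q=r=\hat\nu$. By Propositions \ref{prop:fit}(a) and \ref{prop:red} and Lemma \ref{lem:F}(d), the fit on $B_3$ has rescaled parameter $\tilde\eta=O_P(m^{-1/2})$. Condition on $B_3$ as well. Let $b_\eta$ be the function \eqref{eq:b} in the rescaled variable, and $b=b_0$. By \eqref{eq:b} its moments under $F_\eta$ are bounded, and
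\begin{equation}\label{eq:beta}
b_\eta F_\eta=F_\eta+\frac2{qs}\partial_2F_\eta,\qquad qs\ge1 .
\end{equation}
Lemma \ref{lem:F}(a) gives $1/\tilde a=\frac q{q+2}\E[\tilde bb]+O(m^{-1/2}\log n)$, with the expectation under $F_0$. Lemma \ref{lem:F}(c), the moment bounds and $h(F_{\tilde\eta},F_0)\log n\to0$ give $\tilde b-b\to0$ in $L^2(F_0)$. Hence $\tilde a-a_q\to0$.

Put $\mathbf U=q\bo\bo^\top-\I$. We compute the mean of $\hat\D$ in \eqref{eq:Ssmall} from \eqref{eq:LR}. The term $\bd'^\top\z$ contributes nothing, by symmetry. So
\[
\E\hat\D=\tfrac12\tilde a\,\E[\tilde b\,\mathbf U\,\z^\top\D\z]+O\Big(\frac{\log^4n}m\Big)=\tilde a\frac q{q+2}\E[\tilde bb]\,\D+O\Big(\frac{\log^4n}m\Big)=\D+o(n^{-1/2}).
\]
There are vectors $\mathbf u_j$ with $\mathbf u_j^\top\M\mathbf u_k=\Sigma_{jk}$ and $e^{\tau-\hat\tau}\hat\Sigma_{jk}-\Sigma_{jk}=\mathbf u_j^\top(\hat\D-\D)\mathbf u_k$.

By \eqref{eq:LR}, each $\y_i$ can be coupled with a spherical vector $\y_i^\circ=\sqrt{e^\tau A_i}\,\z_i^\circ$ so that they differ with probability $O(q/\sqrt m)$. The summands of $\hat\D$ have norm $O(\log^2n)$. Hence \eqref{eq:goal} holds with $\Psi_{jk}=a_q\,b\,\mathbf u_j^\top\mathbf U\mathbf u_k$, evaluated at $\y^\circ$. The fourth moments of $\bo$ and the identity $a_q\frac q{q+2}\E b^2=1$ give the required covariance. The variable $\Psi$ has zero mean given $|\y^\circ|$, and $\PP(\y\ne\y^\circ)\to0$. So the Cauchy--Schwarz inequality gives $\E[\Psi\bar\bl]\to0$. This proves (a).

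\paragraph{Efficiency.}
Write $\bS=\mathbf C\mathbf C^\top$, where $\mathbf C$ has $r$ columns and rows $\mathbf c_j^\top$. Consider the submodel with known $\bmu$ and dispersion $e^\tau\mathbf Ce^{\B}\mathbf C^\top$. Here $\B$ runs over the span of the traceless parts of $\mathbf c_j\mathbf c_k^\top+\mathbf c_k\mathbf c_j^\top$, $(j,k)\in\mathcal P$. Use the rescaled log-radius $w$, with $\nu=r$, and the direction $\bo$ as coordinates.

Take conditional expectations given $(w,\bo)$ in \eqref{eq:LR}, and use $|\sqrt{1+y}-1-y/2|\le\min(y^2,|y|)$. Since $\z^\top\B\z$ has $L^4$ norm at most $C\|\B\|_F$, the square root of the density is
\[
\sqrt{F_\eta}\,\big(1+\tfrac r4b_\eta\,\bo^\top\B\bo\big)+O(\|\B\|_F^2)\quad\text{in }L^2,
\]
uniformly in $r$. By \eqref{eq:beta} and Lemma \ref{lem:F}(c), $b_\eta\sqrt{F_\eta}-b\sqrt{F_0}\to0$ in $L^2$ as $\eta\to0$. Together with \eqref{eq:dqm}, this gives a quadratic mean expansion in the local parameter $(\mathbf t,\sqrt n\,\B)$, with scores that satisfy Lindeberg's condition. So along subsequences the submodel is locally asymptotically normal.

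The score $\frac r2b\,\bo^\top\B\bo$ is orthogonal to $\bl$ and has variance $\|\B\|_F^2/(2a_r)$. The differential of $\Sigma_{jk}$ is $\Sigma_{jk}\,d\tau+\mathbf c_j^\top d\B\,\mathbf c_k$. Hence the information bound for the scaled parameters is exactly the covariance matrix of $\boldsymbol\Xi$. The H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{vdVW} gives (b).
\end{proof}

\end{document}
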